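# Caching with ε-Accurate Predictions: The Sharp Ratio under Nearly Arbitrary Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

In caching with ε-accurate predictions, the algorithm is told at each step which cached page will be requested furthest in the future, but the answer is right only with probability ε. Gupta, Panigrahi, Subercaseaux and Sun (NeurIPS 2022) gave an $O(\log(1/\varepsilon))$-competitive algorithm when wrong answers are spread almost uniformly over the $k$ cached pages. We improve both the ratio and the noise assumption. Our algorithm is $(1+o(1))\ln(1/\varepsilon)$-competitive even if an adaptive adversary chooses the wrong answers, as long as no single wrong page has probability above $\varepsilon/2$. The leading constant is optimal already for uniform noise. Some restriction on the noise is also necessary: if wrong pages may have probability ε, the optimal ratio is $\Theta(\min\{1/\varepsilon,\log k\})$.

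## 1 Introduction

Learned predictions let an online algorithm escape worst-case lower bounds, and they can do so even when most of them are wrong. Gupta, Panigrahi, Subercaseaux and Sun [10] showed this for caching. Their predictor names the *furthest-in-the-future* (FIF) page of the algorithm's cache with probability ε, and a uniformly random cached page otherwise. Their main theorem gives an $O(\log(1/\varepsilon))$-competitive algorithm, TWOSTRIKES. This leaves two questions: *what is the optimal ratio, and how much does it depend on the errors being random?* We answer both.

**The noise assumption.** The analysis of TWOSTRIKES needs every wrong page to have probability at most $1/(k\varepsilon^c)$, where $k$ is the cache size and $c$ is a constant. For a large cache, this excludes a predictor that keeps repeating a few mistakes. For arbitrary errors, the bound in [10] is $O(1/\varepsilon)$, achieved by the algorithm ONESTRIKE that follows every prediction. The caching lower bound in [10] is $\Omega(\log(1/\varepsilon))$, proved for $\varepsilon=1/(k\ln k)$. It does not separate the two kinds of noise.

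**$(\varepsilon,q)$-predictions.** We assume only that the right page has probability at least ε, and that each wrong page has probability at most $q\le\varepsilon$. The relevant quantities turn out to be

$$M:=\frac{\varepsilon}{(\varepsilon-q)^2}\qquad\text{and}\qquad \mu:=\max\{3,\min\{k,M\}\},$$

with $M=\infty$ if $q=\varepsilon$. Note that $M\le 4/\varepsilon$ whenever $q\le\varepsilon/2$.

### 1.1 Our contributions

Our main result is an algorithm whose ratio has leading constant one. All constants hidden in $O(\cdot)$ are absolute.

**Theorem 1.1.** *Given $(\varepsilon,q)$-predictions with $q<\varepsilon$, there is a randomized algorithm of expected cost at most*
$$(\ln\mu+5\ln\ln\mu+O(1))\cdot\mathsf{OPT}.$$
*If ε and $q$ are unknown, the same bound holds with an additive term that depends only on $k,\varepsilon,q$.*

The additive term for unknown parameters is the one respect in which this is weaker than the guarantee of [10]. We complement the theorem with a lower bound for all randomized algorithms, including those that evict pages early.

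**Theorem 1.2.** *Let $q\le\varepsilon$ and $1\le L\le\ln\mu$. Every algorithm for caching with $(\varepsilon,q)$-predictions has competitive ratio at least $L-7\ln L-O(1+\sqrt{\varepsilon L^3})$.*

Hence the optimal ratio is $(1+o(1))\ln\mu$ whenever $\mu\to\infty$ and $\varepsilon\ln\mu\to0$. Two further consequences are derived in Appendix C.

**Corollary 1.3.** *In the uniform-noise model of [10], for all $k$ and ε, the optimal ratio is $\ln\nu\pm O(\ln\ln\nu)$, where $\nu=\max\{3,\min\{k,1/\varepsilon\}\}$.*

**Corollary 1.4.** *For all $k$ and $q\le\varepsilon$, the optimal ratio is $\Theta(\min\{1/\varepsilon,\ln\mu\})$. If wrong predictions are arbitrary cached pages, it is $\Theta(\min\{1/\varepsilon,\log k\})$.*

So the exponential gain over ONESTRIKE survives when wrong pages have probability $0.99\varepsilon$, and it is lost when they have probability ε.

**Related work.** Without predictions, the optimal ratio is the harmonic number $H_k$ [1, 9, 12]. Most work on learning-augmented caching studies consistency, robustness and the dependence on a prediction error [6, 11, 13, 15]. Sadek and Eliáš [14] reduce the number of queries to the predictor, and also consider a FIF oracle.

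Two models of randomly correct advice are close to that of [10]. Emek, Gil, Pacut and Schmid [8] replace the random bits of the marking algorithm by advice with probability ε, and obtain ratio $\min\{2H_k,2/\varepsilon\}$. Their lower bound $\min\{H_k,1/\varepsilon\}$ is for lazy algorithms that cannot store earlier advice. Theorem 1.2 needs neither restriction. Dallot et al. [7] allow adversarial bad advice, and their $k$-independent bound is again of order $1/\varepsilon$.

We take two ideas from TWOSTRIKES: trusting a page that is predicted repeatedly, and running a marking procedure on a short list. Our use of random rankings on nested sets is in the spirit of the $H_k$-competitive algorithms [1, 12], especially OnlineMin [4]. The shrinking candidate sets in our lower bound adapt the classical argument of [9].

### 1.2 Preliminaries

Requests $p_1,p_2,\dots$ come from a finite set $\Omega$ of pages and are fixed in advance. The cache holds $k\ge2$ pages, and each load costs one. The algorithm and the offline optimum, of cost $\mathsf{OPT}$, start from the same full cache $C_0$. Let $C_t\ni p_t$ be the algorithm's cache after step $t$. An algorithm is *$c$-competitive* if its expected cost is at most $c\cdot\mathsf{OPT}$ plus a term independent of the requests.

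Let $\mathrm{next}_t(p)$ be the first time $\ge t$ at which $p$ is requested. To break ties, we append an arbitrary permutation of $\Omega$ to the input; these extra requests are never served. At step $t$, the words *earlier* and *later* compare pages by $\mathrm{next}_t$. The FIF page $f_t$ is the latest page of $C_{t-1}$.

At step $t$ the algorithm receives a prediction $s_t$, which is a page or a blank. Conditioned on the request sequence and on the past, including the algorithm's past random choices, we require

$$\Pr[s_t=f_t]\ge\varepsilon,\qquad \Pr[s_t=p]\le q\quad\text{for every page }p\ne f_t.$$

We split the input greedily into *phases*, the maximal intervals with at most $k$ distinct pages. Let $P_i$ be the set of pages requested in phase $i$, and let $\Delta_i=|P_i\setminus P_{i-1}|$ for $i\ge2$. It is standard [9] that

$$\Delta_i\ge1,\qquad \sum_{i\ge2}\Delta_i\le2\,\mathsf{OPT},\qquad \#\text{phases}\le\mathsf{OPT}+1. \tag{1}$$

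## 2 SHORTLIST: A Randomized $(1+o(1))\ln\mu$-Competitive Algorithm

We begin with the idea. When the algorithm needs room, it evicts a random page. Such a page is unlikely to be requested soon, which buys time to listen to the predictor. If the FIF page stays the same for about $M\log M$ steps, counting predictions identifies it, and we evict it instead.

The FIF page may change too quickly to be identified. However, in a fixed cache, it can change only to the page that was just requested. So in this case the *recent requests* form a short list containing a good page to evict, and the noise cannot add pages to this list. Searching the list in random order costs about $\ln M$. Finally, if room is needed faster than we can listen, we evict a large batch of random pages. This also costs about $\ln M$ per page.

For the leading constant to be one, we must pay $\ln M$ only about once per load of the optimum. Counting by phases would lose a factor of two. We compare instead with a clairvoyant copy of the algorithm that always picks the best page of each list.

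### 2.1 The SHORTLIST Algorithm

In this section ε and $q$ are known; Appendix B removes this assumption. Let $\widehat M=\max\{M,M_0\}$ for a large absolute constant $M_0$, and set

$$L=\ln\widehat M,\quad r=\lceil100\widehat ML\rceil,\quad \theta=\tfrac{\varepsilon+q}{2}\,r,\quad K=\lceil L^2\rceil,\quad m=Kr,\quad h=\max\Big\{1,\Big\lfloor\frac{k}{3mK}\Big\rfloor\Big\}.$$

Every page is *held*, *parked*, *queued* or *free*. The queued pages form a first-in first-out queue. At the end of each step, the cache is the set of free pages.

**Pools.** A *pool* $g$ has a *range* $A_g\subseteq\Omega$, a *quota* $n_g$, and a uniformly random ranking of its range, drawn when the pool is created. A page leaves all ranges when it is requested. Let $F_g$ be the set of pages in $A_g$ that are not held by older pools. Pool $g$ *holds* the top $\min\{n_g,|F_g|\}$ pages of $F_g$. A parked or queued page that becomes held loses its former status.

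Pools are never deleted. Initially there is only pool 0, with range $\Omega\setminus C_0$ and quota $|\Omega\setminus C_0|$, and no page is parked or queued.

**Blocks and windows.** A *block* starts whenever a step begins with a nonempty queue and no block is running. It consists of at most $K$ consecutive *windows* of $r$ steps each.

> **SHORTLIST, step $t$.**
>
> 1. Remove $p_t$ from all ranges, from the queue, and from the parked pages. Update the held pages.
> 2. If a window ends at this step:
>    - (a) If some free page $y\ne p_t$ was predicted at least θ times in the window, park one such page, free the front of the queue (if any), and *complete* the block.
>    - (b) Otherwise, if this is the block's $K$-th window, free the front of the queue (if any) and *complete* the block. Then create a *local pool* of quota 1. Its range is the set of pages requested during the block, except $p_t$. If this set is empty, create no pool.
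> 3. While more than $k$ pages are free, enqueue a uniformly random free page other than $p_t$.
> 4. (*Flush.*) If at least $h$ pages are queued, free all queued and parked pages, and let $n$ be their number. Create a *global pool* of quota $n$ and range $\Omega\setminus\{p_t\}$. Abort the running block, if any.

A *load* is the event that a page becomes free, and an *eviction* is the event that it ceases to be free. By Lemma 2.2(a) below, line 1 does not increase the number of held pages. It follows that each step ends with exactly $k$ free pages, including $p_t$, so each step has as many loads as evictions. It also follows that the queue is nonempty at the beginning of every step of a block.

### 2.2 Competitive Ratio of the SHORTLIST Algorithm

Let $X$ be the number of loads, which bounds the algorithm's cost. Let $\Lambda=1+\ln\min\{k,7mK\}$. Since $mK=O(\widehat ML^5)$, we have $\Lambda\le\ln\mu+5\ln\ln\mu+O(1)$. The next theorem therefore gives the first part of Theorem 1.1.

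**Theorem 2.1.** $\mathbb E[X]\le(\Lambda+O(1))\cdot\mathsf{OPT}$.

*Proof.* Let $N$ be the total quota of the pools other than pool 0, and let $B$ be the number of completed blocks. Loads arise from

- (i) requests to held pages,
- (ii) requests to queued pages,
- (iii) requests to parked pages, and
- (iv) pages freed in lines 2 and 4.

Types (iii) and (iv) together contribute at most $2B+N$. Requests to pages held by pool 0 are first requests to pages outside $C_0$, so there are at most $\mathsf{OPT}$ of them. The following lemma bounds the rest of type (i).

**Lemma 2.2** (Pools). *(a) Each set $F_g$ only shrinks, and a held page stays held until it is requested. (b) The expected number of requests to pages held by pools other than pool 0 is at most $\Lambda\,\mathbb E[N]$.*

*Proof.* For (a), induct on $g$. If pages held by the older pools stay with those pools until requested, then $F_g$ only shrinks. So $g$ keeps a page until it is requested or an older pool takes it.

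For (b), condition on the history up to the creation of $g$, before its ranking is drawn. The future of $F_g$ depends only on the requests and the older pools, so it is now fixed. A requested page of $F_g$ is therefore held by $g$ with probability $\min\{1,n_g/|F_g|\}$, and the request shrinks $F_g$. If $F_g$ starts with $a$ pages, the expected number of requests to pages held by $g$ is at most

$$\sum_{i=1}^a\min\{1,n_g/i\}\le n_g\big(1+\ln(a/n_g)\big).$$

A local pool exists only if $h\ge2$, and then $a\le m\le k$. A global pool has $a=k+n_g-1$ and $n_g\ge h\ge k/(6mK)$. In both cases $a/n_g\le\min\{k,7mK\}$. □

If $h=1$, every step begins with an empty queue. Then there are no blocks and no loads of type (ii), and we set the quantities $U$ and $B'$ below to zero. So in Lemmas 2.3–2.5 we assume $h\ge2$, which implies $k\ge3hmK$.

A random choice in line 3 is made among at least $k$ pages. Call it *unlucky* if it picks one of the $hm$ earliest or one of the $2hm$ latest of them. Let $U$ be the number of unlucky choices. The next lemma shows that $U$ bounds the loads of type (ii).

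**Lemma 2.3** (Queued Pages). *We have $\mathbb E[U]\le\mathbb E[X]/K$. A page enqueued by a lucky choice is not requested while queued, and at the beginning of each step of its stay, some cached page is later than it.*

Call a window *bad* if fewer than θ of its predictions are right, or if at least θ wrong predictions name the same page. A completed block is *faulty* if

- it contains a bad window, or
- one of its steps begins with an unluckily chosen page at the front of the queue, or
- its steps contain at least $K$ evictions.

Other completed blocks are *sound*. Let $B'$ be the number of faulty blocks.

**Lemma 2.4** (Faulty Blocks). $\mathbb E[B']\le3\,\mathbb E[X]/K$.

Sound blocks behave as in the informal description above.

**Lemma 2.5** (Sound Blocks). *Consider a sound block.*

- *(a) For each of its steps $t$, the page $f_t$ is not requested from $t$ to the end of the block. Moreover, at the beginning of step $t$, at least $k$ non-held pages are earlier than $f_t$.*
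- *(b) If the block parks $y$, then $y=f_t$ for one of its steps $t$.*
- *(c) Otherwise, it creates a local pool whose range contains $f_t$ for one of its steps $t$.*

*Proof.* (a) The other $k-1$ cached pages are earlier than $f_t$, and the block has at most $m<k-1$ steps. By Lemma 2.3, the front of the queue is also earlier than $f_t$.

(b) The window is not bad, so one of the predictions naming $y$ was right.

(c) Some window among the $K$ has no eviction, so the cache is constant during it. If $f_t$ were also constant there, line 2(a) would have applied. Hence $f_t\ne f_{t-1}$ for two consecutive steps of this window. The functions $\mathrm{next}_{t-1}$ and $\mathrm{next}_t$ differ only at $p_{t-1}$, so $f_t=p_{t-1}$. By (a), this page is not the last request of the block, so it belongs to the new range. □

The leading constant comes from the next lemma.

**Lemma 2.6** (Total Quota). $N\le\mathsf{OPT}+B'$.

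*Proof.* Fix a run. Its *shadow* has the same pools, ranges and quotas, but each pool ranks later pages higher. Let $V$ be the set of pages not held in the shadow.

*Comparing the run with its shadow.* At the beginning of step $t$, let $Z=\{p:\mathrm{next}_t(p)>\tau\}$ for some τ. Let $z_g$ count the pages of $Z$ held by pools $0,\dots,g$. The range of a local pool is disjoint from all older ranges, because its pages were requested after the older pools were created. The range of a global pool contains all older ranges. Hence

$$z_g\le z_{g-1}+\min\{1,|A_g\cap Z|\}\ \ \text{(local)},\qquad z_g\le\min\{z_{g-1}+n_g,\,|A_g\cap Z|\}\ \ \text{(global)}.$$

Both are equalities in the shadow. For $Z=\Omega$ they are equalities in the run too, at all times. Induction on $g$ shows that $|V|$ always equals the number of non-held pages, so $|V|\ge k$, and that

$$|V\setminus Z|\ \ge\ \#\{\text{non-held pages outside }Z\}. \tag{2}$$

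*How $V$ changes.* A request to a page of $V$ changes no shadow holdings. If $p_t$ is held by shadow pool $g$, it is the lowest-ranked page available to $g$, so $g$ already holds every page available to it. The request then just adds $p_t$ to $V$. Creating pool $g$ removes from $V$ the $n_g$ latest pages of $V\cap A_g$. Since $|V|$ starts at $k$ and never falls below $k$, there are at least $N$ requests to pages outside $V$.

*A potential.* Once request $t$ has been processed, let Ψ be the least cost of serving the remaining requests, starting from any $k$-subset of $V$ that contains $p_t$. Initially $\Psi=\mathsf{OPT}$. Some optimal solution loads pages only when they are requested. So a request never increases Ψ, and a request outside $V$ decreases it by at least one.

The exchange argument behind Bélády's rule [3] says that replacing a cached page by an earlier uncached page never increases the optimal remaining cost. Thus the $k$ earliest pages of $V$ attain Ψ. A global pool leaves exactly these pages in $V$, so it does not change Ψ. A local pool removes one page $z$, so it increases Ψ by at most one. It remains to show that, for a sound block, $z$ is not among the $k$ earliest pages of $V$.

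Let the block end at step $v$, and take $t$ from Lemma 2.5(c). By Lemma 2.5(a) and (2), at the beginning of step $t$ the set $V$ contains $k+1$ pages $p$ with $\mathrm{next}_t(p)\le\mathrm{next}_t(f_t)$. They stay in $V$ until the pool is created. If such a page is requested during $[t,v]$, it is $p_v$ or lies in the new range, so $\mathrm{next}_v(p)\le\mathrm{next}_v(z)$. If not, then $\mathrm{next}_v(p)\le\mathrm{next}_v(f_t)\le\mathrm{next}_v(z)$. So at least $k$ pages of $V$ are earlier than $z$. □

A parked page costs only a constant, so here we can afford to count by phases.

**Lemma 2.7** (Parked Pages). *At most $N+7\,\mathsf{OPT}$ sound blocks park a page.*

We now combine the bounds. By Lemma 2.5(c), at most $N$ sound blocks do not park a page. So Lemmas 2.6 and 2.7 give $B\le B'+2N+7\,\mathsf{OPT}\le9\,\mathsf{OPT}+3B'$. Summing the four types of loads,

$$
\begin{aligned}
\mathbb E[X]&\le\mathsf{OPT}+(\Lambda+1)\,\mathbb E[N]+2\,\mathbb E[B]+\mathbb E[U]\\
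&\le(\Lambda+20)\,\mathsf{OPT}+(\Lambda+7)\,\mathbb E[B']+\mathbb E[U]\\
&\le(\Lambda+20)\,\mathsf{OPT}+\frac{3\Lambda+22}{K}\,\mathbb E[X].
\end{aligned}
$$

On a finite input $X$ is bounded. Since $\Lambda=O(L)$ and $K\ge L^2$, the last coefficient is $O(1/L)$, and it is at most $1/2$ if $M_0$ is large. Rearranging proves Theorem 2.1. □

**Comparison with [10].** Suppose each wrong page has probability at most $1/(k\varepsilon^c)$, as in the relaxed model of [10]. If $k\ge2\varepsilon^{-c-1}$, Theorem 1.1 applies with $q=\varepsilon/2$. For smaller $k$, the ratio $H_k=O(\log(2/\varepsilon))$ needs no predictions. In the other direction, a predictor that splits its errors evenly among $\lceil2/\varepsilon\rceil$ adversarial pages satisfies our assumption for every $k$, but violates theirs when $k$ is large.

## 3 Conclusions

We determined the competitive ratio of caching with ε-accurate predictions up to lower-order terms, and showed how far the noise can depart from uniform. It remains open to find the second-order term, and to decide whether the additive term for unknown parameters can be removed while keeping leading constant one. Our proof relies on Bélády's rule, so it does not address the question in [10] about $k$-server.

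---

**Organization.** Appendix A proves Lemmas 2.3, 2.4 and 2.7. Appendix B handles unknown parameters. Appendix C proves Theorem 1.2 and the two corollaries.

## A Missing Proofs from Section 2

*Proof of Lemma 2.3.* Given the past, each choice is unlucky with probability at most $3hm/k\le1/K$. There are at most $X$ choices, which gives the first claim.

Let $x$ be chosen luckily at step $t$, and suppose it is not flushed in that step. Then its position in the queue is at most $h-1$. While $x$ is queued, blocks run back to back, and each one removes the front. So $x$ leaves by step $t+(h-1)m$. At least $hm$ pages other than $p_t$ are earlier than $x$, so $x$ is not requested by then.

A step without a flush has at most two loads, and hence at most two evictions. So fewer than $2hm$ other pages are evicted in the steps that end with $x$ queued. At least $2hm$ free pages were later than $x$ when it was chosen. One of them stays free, and it stays later than $x$ because neither page is requested. □

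*Proof of Lemma 2.4.* At most $X/K$ blocks contain $K$ or more evictions. A page that is at the front of the queue during a block leaves the queue by the end of that block. So at most $U$ blocks have an unlucky front. For the same reason, at most $X$ blocks and at most $KX$ windows are started. It now suffices to show that each window is bad with probability at most $1/K^2$, given the past.

Let $\gamma=\varepsilon-q$, and note that $\gamma r\ge4$. The number of right predictions dominates $\mathrm{Bin}(r,\varepsilon)$. By Chernoff's bound, it is below $\theta=\varepsilon r-\gamma r/2$ with probability at most $e^{-r/(8M)}$.

Next, fix a step of the window and condition on the page named there. The number of subsequent wrong predictions naming this page is dominated by $\mathrm{Bin}(r,q)$. Since $\theta-1\ge qr+\gamma r/4$, Bernstein's inequality bounds the probability that this number reaches $\theta-1$ by

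$$\exp\Big(-\frac{(\gamma r/4)^2}{2(qr+\gamma r/12)}\Big)\le e^{-r/(32M)}.$$

By a union bound, the window is bad with probability at most $(r+1)e^{-3L}$. This is at most $1/K^2$ if $M_0$ is large. □

*Proof of Lemma 2.7.* At most $N$ parkings are ended by a flush; set these aside. After any other parking, the page stays parked or held until it is requested, by Lemma 2.2(a).

For each remaining parking in a sound block, use Lemma 2.5(b) to fix a *witness* step $t$ with parked page $y=f_t$. Let $i$ be the phase containing $t$. By Lemma 2.5(a), $y$ is not requested between $t$ and its parking. Also, $k$ other pages are earlier than $y$, so $y$ is not requested again in phase $i$. There are three cases.

1. *The page is never requested again.* Such pages are distinct, were once cached, and are not in the final cache. The pages ever cached are those of $C_0$ and at most $\mathsf{OPT}$ others. So this case occurs at most $\mathsf{OPT}$ times.

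2. *Its next request is in a phase $j\ge i+2$.* This is the first request in phase $j$ to a page of $P_j\setminus P_{j-1}$, and different parkings give different requests. So this case occurs at most $\sum_j\Delta_j$ times.

3. *Its next request is in phase $i+1$.* For fixed $i$, consider the last such parking, with witness $t$. No page of $C_{t-1}$ is later than $f_t$, so $C_{t-1}\subseteq P_i\cup P_{i+1}$. This union has $k+\Delta_{i+1}$ pages. The previous such parkings involve distinct pages of $P_{i+1}\setminus C_{t-1}$. So this case occurs at most $\Delta_{i+1}+1\le2\Delta_{i+1}$ times for phase $i$.

By (1), the three cases total at most $7\,\mathsf{OPT}$. □

## B Caching with Unknown ε and $q$

We prove the second part of Theorem 1.1. Predictions refer to the actual cache, so we cannot simulate several parameter choices at once. We choose among them with the bandit algorithm Exp3 [2].

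We use the following guarantee [5, Theorem 3.1]. Suppose there are $a$ arms and $T$ rounds, and the losses lie in $[0,1]$ and may depend on the past. Then the expected loss of Exp3 exceeds the expected total loss of any fixed arm by at most $\sqrt{2Ta\ln a}$.

Enumerate the copies of SHORTLIST for all rational pairs $q'<\varepsilon'$. Some copy $i^*$ has $q\le q'<\varepsilon'\le\varepsilon$ and $\varepsilon'/(\varepsilon'-q')^2\le2M$. By Theorem 2.1, its ratio ρ is at most $\ln\mu+5\ln\ln\mu+O(1)$, which is $O(\log k)$.

Split the input into *epochs* of $k^2$ phases. By (1), there are $S\le1+\mathsf{OPT}/k^2$ epochs. In each epoch, run one copy afresh from the current cache. If its cost reaches $k^4$, finish the epoch with LRU, which costs at most $k$ per phase and so at most $k^3$ in all. This rule multiplies the copy's cost by at most $1+1/k$, and it caps the cost of an epoch at $3k^4$.

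Let $\mathsf{OPT}_e$ be what a fixed optimal solution pays in epoch $e$. For this epoch, the later requests only serve to break ties. So for any past, copy $i^*$ has expected cost at most $(1+1/k)\rho(\mathsf{OPT}_e+k)$ in epoch $e$. These bounds sum to $(\rho+O(1))\mathsf{OPT}+O(k\rho)$.

For $j=1,2,\dots$, run Exp3 on the first $j$ copies for the next $2^j$ epochs. The stages $j<i^*$ cost $O(k^42^{i^*})$. The other stages have total regret $O(k^4\sqrt S\log(S+1))$ against copy $i^*$. This is at most $S$ plus a function of $k$, and $S\le\mathsf{OPT}+1$. □

## C Caching Lower Bound

The instance hides many pages that will not be requested for a long time. They form a fixed order, and the predictor speaks only about the first one still in the cache. The algorithm must therefore discover them one at a time, and each discovery takes many steps or many evictions.

We may assume that $L$ exceeds a large constant and that $\varepsilon L$ is below a small constant, since otherwise Theorem 1.2 is trivial. In particular, $e^L\le\min\{k,M\}$. Set

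$$n=\min\{\lfloor L^3\rfloor,\lfloor1/(16\varepsilon)\rfloor\},\quad \alpha=\sqrt{L/n},\quad b=\lfloor e^L/L^4\rfloor,$$

$$\Delta=\lfloor k/(2b)\rfloor,\quad \Delta'=\lceil\alpha\Delta\rceil,\quad \ell=\lfloor e^L/108\rfloor.$$

Then $1/L\le\alpha\le1$, $\alpha=O(1/L+\sqrt{\varepsilon L})$, $b\ge2n$, and $\Delta\ge L^4/3$.

Let $c_0=b$ and $c_j=c_{j-1}-\lceil c_{j-1}/L\rceil$. Let $J$ be the last index with $c_J\ge n$. Then $J\le L^2$ and $c_J\le2n$. Put $\delta_j=1-c_j/c_{j-1}$. Every integer $c\in(c_j,c_{j-1}]$ satisfies $c\ge(1-1/L)c_{j-1}$, so

$$\sum_{j=1}^J\delta_j\ \ge\ \Big(1-\frac1L\Big)\sum_{c=c_J+1}^{b}\frac1c\ \ge\ L-7\ln L-O(1). \tag{3}$$

### C.1 The requests

There are $k+\Delta+\Delta'$ pages, and the input consists of many *segments*. Each segment starts with $k$ *current* pages (initially $C_0$) and an ordered list of the other, *outside* pages.

From the current pages, in index order, form $\Delta'$ *buffer groups* of size $n$, followed by Δ *main groups* of size $b$. Each group has one *dead* page, chosen uniformly and independently. The segment has rounds $0,\dots,J+1$.

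- Round 0 requests all current pages in index order. In this round every page of a group is a *candidate*.
- In round $j\in\{1,\dots,J\}$, each main group keeps $c_j$ candidates: its dead page and a uniformly random subset of its other previous candidates. A buffer group keeps only its dead page. The round requests the outside pages in order, and then all other non-candidates in index order.
- Round $J+1$ requests the $k$ pages that are not dead.

These $k$ pages are the current pages of the next segment. The dead pages, in reverse group order, are its outside pages. After the last segment, we append one more round 0 followed by the outside pages.

An offline solution pays $\Delta+\Delta'$ per segment, by swapping the dead pages for the outside pages after round 0.

Once a dead page has been requested in round 0, it is later than all other pages, except the dead pages of preceding groups. The order of next requests during a segment does not depend on the random choices of later segments. So we may condition on the past and analyze one segment. Let $Y$ be the algorithm's cost in it.

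### C.2 The predictions

The predictor does the following bookkeeping. All groups start *closed*. Before the first step and after each step, it *tests* the pages of closed groups that are missing from the cache and were not tested before. It does so one page at a time, in index order. A test *succeeds* if the page is dead.

The first closed group is *active*. Its *episode* begins with the first step at which it is active. At that point the predictor draws $n$ *suspects*: the group's dead page and $n-1$ of its other candidates, chosen uniformly. A group is *opened* when

- (a) a test in it succeeds, or
- (b) it has had $\lceil n/8\rceil$ tests, or
- (c) its episode has lasted $\ell$ steps, or a round ends during its episode.

Let $D$ count these openings. In addition, all remaining buffer groups are opened after round 0, without being counted in $D$. The bookkeeping *stops* as soon as $D=\Delta'$, or after round $J$. Until then, at each step, the dead pages of all closed groups are cached and there is an active group. In round 0, the active group is a buffer group.

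Let $z$ be the dead page of the active group. Before the stop, we use the first case that applies.

1. *No page of the active group has been requested yet in this segment, or the dead page of a preceding group is cached.* Predict $f_t$ with probability ε, and a blank otherwise.
2. *The round-0 requests to the active group are unfinished.* Again predict $f_t$ with probability ε, and a blank otherwise. This case covers at most $n$ steps of an episode.
3. *Otherwise* $f_t=z$. Predict $z$ with probability ε, each other suspect with probability $q$, and a blank with the remaining probability.

After the stop, predict as in case 1. Since $nq\le n\varepsilon\le1/16$, these are valid $(\varepsilon,q)$-predictions.

The *record* consists of the past requests, predictions, coins of the algorithm, test results and suspects, together with the dead pages of open groups and the candidate sets of rounds already begun. The record determines which case applies. It determines $f_t$ in case 1, and together with $z$ it determines $f_t$ in case 2. This is the purpose of the buffer groups: their non-dead pages all return in round 1, in a known order. Two facts follow.

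- **(F1)** Consider the closed groups whose episodes have not begun. Given the record, their dead pages are uniform on their untested candidates, and are independent of each other and of the other dead pages.
- **(F2)** Before the stop, given the record and all dead pages, the candidate sets of the next round still have their original distribution.

### C.3 Analysis

**Lemma C.1.** *Given the record at its start, an episode ends by a successful test in its own group with probability at most $1/2$.*

*Proof.* A closed group has had fewer than $n/8$ tests. So by (F1), $z$ is uniform on at least $7n/8$ untested suspects.

Consider a *null experiment* in which case 2 always gives a blank, and case 3 names every suspect, including $z$, with probability $q$. There the episode does not depend on $z$ until a test finds it. So this happens with probability at most $\lceil n/8\rceil/(7n/8)\le1/6$.

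Now fix $z$. Let $P$ and $P_0$ be the real and null distributions in case 3, and let $\gamma=\varepsilon-q$. They differ only on $z$ and on the blank, so

$$H^2(P,P_0):=\sum_x\big(\sqrt{P(x)}-\sqrt{P_0(x)}\big)^2\le\frac{\gamma^2}{\varepsilon}+\frac{\gamma^2}{1-nq}\le\frac3M.$$

The squared Hellinger distance $H^2$ is subadditive over products, and total variation is at most $H$. So $\ell$ independent samples from $P$ and from $P_0$ can be coupled to agree except with probability $\sqrt{3\ell/M}\le1/6$. The predictions of case 2 agree except with probability $n\varepsilon\le1/16$. In total, the probability is at most $1/6+1/6+1/16<1/2$. □

**Lemma C.2.** *If $\mathbb E[Y]\le2L\Delta$, then $\mathbb E[D]=O(\alpha\Delta')$.*

*Proof.* Let $Q$ be the number of tests. A tested page that is not dead is loaded by the end of round $J+1$, so $Q\le Y+2\Delta$. Rounds $0,\dots,J$ have $T\le(J+1)k$ steps.

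At most $8Q/n$ groups are opened by rule (b), and at most $T/\ell+J+1$ by rule (c). At most one episode is cut off by the stop. By Lemma C.1, the expected number of episodes is therefore at most $2(8\,\mathbb E[Q]/n+T/\ell+J+2)$. By (F1), a test in a group whose episode has not begun succeeds with probability at most $8/(7n)$. Hence

$$\mathbb E[D]=O\big(\mathbb E[Q]/n+T/\ell+L^2\big).$$

The first term is $O(L\Delta/n)=O(\alpha^2\Delta)$. Since $k\le4b\Delta$ and $\Delta\ge L^4/3$, the other two are $O(\Delta/L^2)=O(\alpha^2\Delta)$. Finally, $\alpha\Delta\le\Delta'$. □

*Proof of Theorem 1.2.* If $\mathbb E[Y]>2L\Delta$, then $\mathbb E[Y]\ge L(\Delta+\Delta')$, which is enough. So assume that Lemma C.2 applies.

Just before round $j\in\{1,\dots,J\}$, at least $\Delta+\Delta'$ pages are missing from the cache. If the bookkeeping has not stopped, every missing dead page belongs to an open group. So at least $\Delta-D\ge\Delta(1-D/\Delta')$ missing pages are not dead, where $D$ denotes the final count. By (F2), each of them is requested in round $j$ with probability at least $\delta_j$. If the bookkeeping has stopped, then $1-D/\Delta'=0$.

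The expected cost of round $j$ is thus at least $\delta_j\Delta(1-\mathbb E[D]/\Delta')$. By Lemma C.2, (3), and $\Delta'\le2\alpha\Delta$,

$$\frac{\mathbb E[Y]}{\Delta+\Delta'}\ \ge\ (1-O(\alpha))\,(L-7\ln L-O(1))\ \ge\ L-7\ln L-O\big(1+\sqrt{\varepsilon L^3}\big).$$

This holds in every segment, so taking many segments overcomes any additive term. By averaging, some fixed request sequence attains the bound. □

*Proof of Corollary 1.3.* Uniform noise gives $(\varepsilon+q,q)$-predictions with $q=(1-\varepsilon)/k$. Their parameter is $M=(\varepsilon+q)/\varepsilon^2$, which is at most $2/\varepsilon$ if $k\ge1/\varepsilon$. So $\mu\le2\nu$, and Theorem 1.1 gives the upper bound.

For the lower bound, use Theorem 1.2 with $q=0$ and $L=\ln\nu$, so that $\varepsilon L^3=O(1)$. The predictor then names $f_t$ with probability exactly ε and is blank otherwise. An algorithm can simulate uniform noise by replacing each blank with a random cached page. □

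*Proof of Corollary 1.4.* The upper bounds follow from Theorem 1.1, from the marking algorithm [9], and from ONESTRIKE, which is $O(1/\varepsilon)$-competitive for arbitrary wrong predictions [10, Theorem 2.2 and the remark after it].

For the lower bounds, use Theorem 1.2 with $L=\min\{\ln\mu,c/\varepsilon\}$ for a small constant $c>0$. If this $L$ is bounded by a constant, there is nothing to prove. The last claim is the case $q=\varepsilon$, after replacing each blank or uncached prediction by the cached page of smallest index. □
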